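\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\x}{\bm{x}}
\newcommand{\sn}{\sigma_{\bm n}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vc}{vec}

\begin{document}

\title{A Short Convergence Proof for Iteratively Reweighted Least Squares With Sparse and Low-Rank Image Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem of Koshelev and Lefkimmiatis for Iteratively Reweighted Least Squares (IRLS) with weighted and smoothed $\ell_p^p$ and Schatten $\mathcal S_p^p$ priors, $0<p\le1$. The theorem says that the iterates converge to a stationary point, and that near a local minimizer they do so linearly, at an explicit rate $\mu$. We treat the singular vectors as free variables, so that the objective becomes the partial minimum of a single analytic function. This yields the quadratic majorizer for both priors at once and avoids differentiating singular values. It also makes the classical {\L}ojasiewicz inequality applicable, which supplies a step missing from the original proof. The rate comes from one chain of matrix inequalities: it is $\mu$ for the iterates and improves to $\mu^2$ for the objective values. Small examples show that both rates are sharp and that the conditions we make explicit cannot be dropped.
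\end{abstract}

\begin{IEEEkeywords}
IRLS, weighted Schatten quasi-norms, Majorization-Minimization, convergence rate, inverse problems
\end{IEEEkeywords}

\section{Introduction}
An image is often recovered from degraded measurements by minimizing a least-squares misfit plus a prior that favors sparse or low-rank features. Iteratively Reweighted Least Squares (IRLS) reduces this task to a sequence of linear systems~\cite{Daubechies,Mohan}. Lefkimmiatis and Koshelev~\cite{LK} extended the method to weighted analysis priors, whose parameters they learn by differentiating through the limit of the iteration. Such training presupposes that the limit exists. The main theorem of their later paper~\cite[Prop.~1]{KL} asserts that it does, that it is stationary, and that it is approached linearly near a local minimizer.

The proof in~\cite{KL}, modeled on~\cite{Chaudhury}, imports two majorization lemmas from~\cite{LK}. It obtains the rate by evaluating the majorizer at a tuned combination of the current iterate and the limit. It also leaves two points open. First, it deduces convergence from the fact that the steps tend to zero. This is not enough: even gradient descent on a smooth function can spiral without converging~\cite{Besancon}. Second, it differentiates the low-rank prior, which can have kinks where singular values with different weights meet.

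The established way to prove convergence of a whole nonconvex descent sequence is the gradient inequality of {\L}ojasiewicz~\cite{Loj}, as used by Absil, Mahony and Andrews~\cite{Absil}. The closest result we know is that of Chouzenoux \textit{et al.}~\cite[Thm.~3]{CJPT}, on quadratic majorization of differentiable coercive objectives; it does not cover the low-rank prior. Nonsmooth frameworks such as~\cite{ABS} call for subdifferential estimates and for a nonsmooth version of the inequality, drawn from subanalytic or o-minimal geometry. Recent global linear rates concern other settings, namely nuclear norm recovery under a null space property~\cite{KMS} and denoising with a strongly convex objective~\cite{Wang}.

Our proof needs neither subdifferential calculus nor derivatives of singular values. Its ingredients are classical. Lemma~\ref{lem:min} is a standard argument with doubly stochastic matrices~\cite{MOA}, and Lemma~\ref{lem:maj} is the usual tangent-line bound of IRLS. Passing a gradient inequality through a partial minimization was studied in general by Yu, Li and Pong~\cite{YLP}. The summation of the steps is the one in~\cite{Absil,CJPT}. The local analysis is Ostrowski's linearization~\cite{OR}; see~\cite{Allain,CP} for rates of related half-quadratic methods, and~\cite{Wang} for a similar squared rate of the objective values.

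By combining these ideas we simplify and complete the analysis of~\cite{KL} in three respects. \textbf{(1)} One analytic function replaces the two majorization lemmas and the differentiation of the prior. \textbf{(2)} The same function gives convergence of the whole sequence, including at kinks. Only this step, which is absent from~\cite{KL}, uses the {\L}ojasiewicz inequality, and it uses the original form for analytic functions. \textbf{(3)} One chain of matrix inequalities replaces the interpolation argument and gives a better, sharp rate.

\section{Problem Formulation and Image Recovery}
Let $\bm y$ be the measurements, $\bm A$ the linear degradation operator and $\sn^2>0$ the noise variance. Fix $\gamma>0$ and $0<p\le1$. The function $f(t)=(t+\gamma)^{p/2}$ is increasing and concave on $[0,\infty)$. The image $\x\in\R^n$ is estimated by minimizing
\begin{equation}\label{eq:J}
\J(\x)=\frac{\norm{\bm y-\bm A\x}^2}{2\sn^2}+\sum_{i,j}w_{ij}\,f\big(t_{ij}(\x)\big),
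\end{equation}
where $w_{ij}\ge0$ and the $t_{ij}$ are defined below. Norms are Euclidean for vectors and spectral for matrices, $\preceq$ is the semidefinite order, and $\norm{\bm e}_{\bm H}^2=\bm e^\T\bm H\bm e$.

\subsection{Sparse and Low-Rank Priors}
Features are extracted by matrices $\bm G_1,\dots,\bm G_\ell\in\R^{d\times n}$ and arranged in matrices $\bm Z_i(\x)$ with $q$ columns, so that $\vc\bm Z_i(\x)=\bm G_i\x$.

In the \emph{sparse case}, $q=1$ and $t_{ij}(\x)=(\bm G_i\x)_j^2$. In the \emph{low-rank case}, $\bm Z_i$ is $c\times q$ with $c\le q$, the numbers $t_{i1}\ge\dots\ge t_{ic}$ are its squared singular values, and $w_{i1}\le\dots\le w_{ic}$. The shape $c>q$ is discussed in Section~\ref{sec:ex}. In both cases the $t_{ij}$, and hence $\J$, are locally Lipschitz.

A \emph{frame} is a tuple $\bm U=(\bm U_1,\dots,\bm U_\ell)$ of orthogonal matrices, with columns $\bm u_{ij}$. In the low-rank case the $\bm U_i$ are arbitrary orthogonal $c\times c$ matrices, and $\bm U$ is \emph{adapted} to $\x$ if it consists of ordered left singular vectors:
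\begin{equation}\label{eq:adapted}
\bm Z_i(\x)\bm Z_i(\x)^\T\bm u_{ij}=t_{ij}(\x)\,\bm u_{ij}.
\end{equation}
In the sparse case we allow only the frame $\bm U_i=\bm I$, and call it adapted to every $\x$. Either way, $t_{ij}(\x)=\norm{\bm Z_i(\x)^\T\bm u_{ij}}^2$ for an adapted frame.

\subsection{Recovery via Majorization-Minimization}
Letting the frame vary independently of the image gives
\begin{equation}\label{eq:F}
\F(\x,\bm U)=\frac{\norm{\bm y-\bm A\x}^2}{2\sn^2}+\sum_{i,j}w_{ij}f\big(\norm{\bm Z_i(\x)^\T\bm u_{ij}}^2\big).
\end{equation}
Since $\gamma>0$, this function is real analytic in the entries of $\x$ and $\bm U$.

\begin{lemma}\label{lem:min}
For every $\x$ and every frame $\bm U$ we have $\J(\x)\le\F(\x,\bm U)$, with equality if $\bm U$ is adapted to $\x$.
\end{lemma}

Given $\x$ and an adapted frame, the weight matrices and the system matrix of~\cite{KL} are
\begin{align*}
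\bm W_i&=\bm I_q\otimes\sum_j\omega_{ij}(\x)\,\bm u_{ij}\bm u_{ij}^\T,\\
\bm S&=\bm A^\T\bm A+p\sn^2\sum_i\bm G_i^\T\bm W_i\bm G_i,
\end{align*}
where $\omega_{ij}(\x)=w_{ij}(t_{ij}(\x)+\gamma)^{(p-2)/2}$.

\begin{lemma}\label{lem:maj}
Let $\bm U$ be adapted to $\x$ and put $\bm g=\nabla_{\x}\F(\x,\bm U)$. Then $\bm g=(\bm S\x-\bm A^\T\bm y)/\sn^2$, and for all $\bm h$,
\begin{equation}\label{eq:maj}
\J(\x+\bm h)\le\J(\x)+\bm g^\T\bm h+\frac{\bm h^\T\bm S\bm h}{2\sn^2}.
\end{equation}
In particular, $\bm g=\nabla\J(\x)$ if $\J$ is differentiable at $\x$.
\end{lemma}

The algorithm adds $\frac\delta2\norm{\bm h}^2$ to this bound, for a fixed $\delta>0$, and minimizes. With $\alpha=\delta\sn^2$, the update is
\begin{equation}\label{eq:irls}
\x^{k+1}=(\bm S^k+\alpha\bm I)^{-1}(\bm A^\T\bm y+\alpha\x^k),
\end{equation}
where $\bm S^k$ is built from $\x^k$ and any adapted frame $\bm U^k$.

A point $\x^*$ is \emph{fixed} if the update leaves it unchanged for some adapted frame. It is \emph{stationary} if $\nabla\J(\x^*)=\bm 0$ or, when $\J$ is not differentiable there, if it satisfies Clarke's condition~\cite{Clarke}:
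\begin{equation}\label{eq:clarke}
\limsup_{\x\to\x^*,\ s\downarrow0}\frac{\J(\x+s\bm v)-\J(\x)}{s}\ge0\quad\text{for all }\bm v.
\end{equation}
Where $\J$ is differentiable, and so always in the sparse case, Lemma~\ref{lem:maj} shows that being fixed does not depend on the frame. We can now state the theorem. It is proved in the Appendix, together with both lemmas.

\begin{proposition}\label{prop}
Consider the iteration~\eqref{eq:irls} from any $\x^0$.
\begin{enumerate}
\item In the low-rank case, assume that the weights are positive, or merely that the iterates are bounded; in the sparse case, assume nothing. Then $\x^k$ converges to a finite fixed point that is stationary for $\J$.
\item Let $\x^*$ be a local minimizer at which $\J$ is twice differentiable, with Hessian $\bm H\succ0$, and let
\begin{equation*}
\mu=1-\frac{\sn^2\,\lambda_{\min}(\bm H)}{\norm{\bm A}^2+p\sn^2\sum\limits_i\norm{\bm G_i}^2\max\limits_j\omega_{ij}(\x^*)+\alpha}.
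\end{equation*}
Then $0\le\mu<1$. If some iterate is sufficiently close to $\x^*$, then $\x^k\to\x^*$ and, with $\J^*=\J(\x^*)$,
\begin{align}
\norm{\x^{k+1}-\x^*}_{\bm H}&\le(\mu+o(1))\,\norm{\x^k-\x^*}_{\bm H},\label{eq:ratex}\\
\J(\x^{k+1})-\J^*&\le(\mu^2+o(1))\,(\J(\x^k)-\J^*).\label{eq:rateJ}
\end{align}
\end{enumerate}
\end{proposition}

Here $\mu$ is the constant $\mu_{\J}^{ub}$ of~\cite{KL}, and the rate estimate given there is~\eqref{eq:rateJ} with $\mu$ in place of $\mu^2$. If the Hessian at the limit is not positive definite, then $\mu\ge1$, and that estimate holds simply because $\J(\x^k)$ is nonincreasing.

\section{Examples}\label{sec:ex}
Our statement spells out four points that are not mentioned in~\cite[Prop.~1]{KL}: the definiteness of $\bm H$, the condition on low-rank weights, the shape $c\le q$, and the meaning of stationarity at a kink. We show that the statement fails without each of them. The examples play no part in the proof. In all of them $\ell=\sn=1$.

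\textbf{Sharp rates and singular Hessians.} Let $n=d=1$ and $\bm A=\bm G_1=1$, so that $\J(x)=\frac12(x-y)^2+w\phi(x)$ with $\phi(x)=f(x^2)$. The update is $x\mapsto x-\J'(x)/(1+p\,\omega(x)+\alpha)$, and its derivative at a stationary point is exactly $\mu$. Hence neither~\eqref{eq:ratex} nor~\eqref{eq:rateJ} can be improved. For $p<1$, the function $\phi''$ attains a negative minimum at some $x^*$. Choose $w=-1/\phi''(x^*)$ and $y=x^*+w\phi'(x^*)$. Then $\J$ is strictly convex with minimizer $x^*$, but $\J''(x^*)=0$. From a nearby start the ratio of successive errors tends to $1$, so convergence is not linear.

\textbf{A vanishing low-rank weight.} Let $\x=(a,b)$, $\bm A\x=b$, $y=1$, $\bm w=(0,1)$ and $\bm Z=\left[\begin{smallmatrix}a&b\\b&0\end{smallmatrix}\right]$. Then
\[
\J=\tfrac12(b-1)^2+f(s^2),\qquad s=\tfrac12\big(\sqrt{a^2+4b^2}-|a|\big).
\]
Off the coordinate axes, $\J$ is smooth and $\partial_a\J\ne0$. On the axes its infimum exceeds $f(0)$, while $\J(a,1)\to f(0)$ as $a\to\infty$. So for $\x^0=(a,1)$ with $a$ large, the set $\{\J\le\J(\x^0)\}$ contains no stationary point. By item~1 the iterates are unbounded.

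\textbf{Tall feature matrices.} For $c>q$, the formula in~\cite{KL} builds $\bm W_i$ from only $q$ singular vectors. Take $c=2$, $q=1$, $\bm A=\bm G_1=\bm I$, $p=\alpha=1$, $\gamma=4$, $w=15$ and $\bm y=(8,0)$. At $\x=(2,\pm1)$ that formula gives $\bm W=\x\x^\T$, and the update solves $(2\bm I+\x\x^\T)\x^+=\bm y+\x$. The solution is $\x^+=(2,\mp1)$, so the iteration cycles. The remedy is to pad $\bm Z_i$ with zero columns until it is square, and to repeat the last weight. This changes $\J$ by a constant, and Proposition~\ref{prop} applies to the resulting iteration.

\textbf{Convergence to a kink.} Let $\x=(a,b)$, $\bm Z=\diag(a,b)$, $\bm A=\bm I$, $p=1$, $0<w_1<w_2$ and $y_j=1+w_j(1+\gamma)^{-1/2}$. While $a>b>0$, the $j$-th coordinate is updated by
\[
s\mapsto\frac{y_j+\alpha s}{1+\alpha+w_j(s^2+\gamma)^{-1/2}}.
\]
On $[0,\infty)$ this map is positive and strictly increasing, and its only fixed point is $1$. Thus the ordering $a>1>b>0$ is preserved, and from such a start the iterates tend to $(1,1)$. Near that point the prior equals $w_1f(\max(a,b)^2)+w_2f(\min(a,b)^2)$, so $\J$ has no gradient at the limit.

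\section{Conclusions}
Once the singular vectors are treated as variables, IRLS with either prior is a preconditioned gradient method for an analytic function, and both parts of the convergence theorem follow from the single bound~\eqref{eq:maj}. Like~\cite{KL}, we have analyzed exact solutions of the linear systems. A natural next step is to quantify how truncated conjugate gradient iterations affect the rate.

\appendix[Proof of Proposition~\ref{prop}]
\subsection{The Majorizer}
\begin{proof}[Proof of Lemma~\ref{lem:min}]
Only the inequality in the low-rank case needs an argument. Fix $i$ and omit it. Let $\bm v_1,\dots,\bm v_c$ be orthonormal eigenvectors of $\bm Z\bm Z^\T$ for the eigenvalues $\bm t=(t_1,\dots,t_c)$. The matrix $P_{jm}=(\bm u_j^\T\bm v_m)^2$ is doubly stochastic, and $\norm{\bm Z^\T\bm u_j}^2=(\bm P\bm t)_j$. By Birkhoff's theorem~\cite{MOA}, a doubly stochastic matrix is a convex combination of permutation matrices. As $\sum_jw_jf((\bm P\bm t)_j)$ is concave in $\bm P$, it is at least $\sum_jw_jf(t_{\tau(j)})$ for some permutation $\tau$. This is at least $\sum_jw_jf(t_j)$ by the rearrangement inequality, because $w_j$ and $f(t_j)$ are oppositely ordered.
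\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:maj}]
In the $(i,j)$ term of $\F(\cdot,\bm U)$, replace $f$ by its tangent line at $t_{ij}(\x)$. Since $w_{ij}f'(t_{ij})=\frac p2\omega_{ij}$, the result is the quadratic
\[
\mathcal Q(\x')=\big(\tfrac12{\x'}^\T\bm S\x'-\bm y^\T\bm A\x'\big)/\sn^2+\text{const}.
\]
At $\x$ it has the same value $\J(\x)$ and gradient $\bm g$ as $\F(\cdot,\bm U)$, which gives the formula for $\bm g$. Concavity and Lemma~\ref{lem:min} give $\mathcal Q\ge\F(\cdot,\bm U)\ge\J$, which is~\eqref{eq:maj}. The last claim holds because $\mathcal Q-\J$ is minimal at $\x$.
\end{proof}

Put $\bm M=(\bm S+\alpha\bm I)/\sn^2$. By Lemma~\ref{lem:maj}, the update~\eqref{eq:irls} reads
\begin{equation}\label{eq:step}
\x^+=\x-\bm M^{-1}\bm g,\qquad\delta\bm I\preceq\bm M\preceq L(\x)\bm I,
\end{equation}
where $L(\x)=\norm{\bm A}^2/\sn^2+p\sum_i\norm{\bm G_i}^2\max_j\omega_{ij}(\x)+\delta$. This function is continuous and at most $L_0=L(\bm 0)$. Taking $\bm h=-\bm M^{-1}\bm g$ in~\eqref{eq:maj} and using $\bm S/\sn^2\preceq\bm M$, we get
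\begin{equation}\label{eq:descent}
\J(\x)-\J(\x^+)\ge\tfrac12\bm g^\T\bm M^{-1}\bm g\ge\norm{\bm g}^2/(2L_0).
\end{equation}

\subsection{Convergence to a Stationary Point}
By~\eqref{eq:descent}, $\J(\x^k)$ decreases to some $\J_\infty\ge0$, and $\bm g^k\to\bm 0$. Write $r_k=\J(\x^k)-\J_\infty$.

\emph{The iterates are bounded.} Consider the sparse case, or the low-rank case with positive weights. Let $\bm B\x$ list $\bm A\x$ and the penalized features. These are the entries $(\bm G_i\x)_j$ with $w_{ij}>0$ in the first case, and all $\bm G_i\x$ in the second. Since $f(t)\to\infty$ as $t\to\infty$, the inequality $\J(\x^k)\le\J(\x^0)$ bounds $\bm B\x^k$. For $\bm v\in\ker\bm B$ we have $\bm A\bm v=\bm 0$ and $\bm S^k\bm v=\bm 0$, so~\eqref{eq:irls} gives $\bm v^\T\x^{k+1}=\bm v^\T\x^k$. The component of $\x^k$ in $\ker\bm B$ is therefore constant, and $\x^k$ is bounded.

\emph{The iterates converge.} We use the {\L}ojasiewicz inequality~\cite{Loj} (see also~\cite{Absil}): if $\Phi$ is real analytic on a Euclidean space, then each point $\bar{\bm\xi}$ has an open neighborhood on which $|\Phi-\Phi(\bar{\bm\xi})|^\theta\le C\norm{\nabla\Phi}$, for some $C>0$ and $\theta\in(0,1)$.

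The signs of the columns of $\bm U_i^k$ are immaterial, so we may take $\bm U_i^k$ to be a rotation. Then $\bm U_i^k=\exp\bm K_i^k$ with $\bm K_i^k$ skew-symmetric and $\norm{\bm K_i^k}\le\pi$. Define the analytic function $\Phi(\x,\bm K)=\F(\x,\exp\bm K)$, where $\bm K$ ranges over the vector space of $\ell$-tuples of skew-symmetric matrices (the zero space in the sparse case). By Lemma~\ref{lem:min}, $\bm K^k$ minimizes $\Phi(\x^k,\cdot)$. Along the bounded sequence $\bm\xi^k=(\x^k,\bm K^k)$ we thus have
\[
\Phi(\bm\xi^k)=\J(\x^k),\qquad\nabla\Phi(\bm\xi^k)=(\bm g^k,\bm 0).
\]
The cluster points of $\bm\xi^k$ form a compact set on which $\Phi=\J_\infty$. Finitely many of their {\L}ojasiewicz neighborhoods cover this set, and together they contain $\bm\xi^k$ for all large $k$. Take the largest of their constants $C$ and exponents $\theta$. Since eventually $r_k\le1$, we get $r_k^\theta\le C\norm{\bm g^k}$ for large $k$.

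If some $r_k$ vanishes, then by~\eqref{eq:descent} $\bm g^k=\bm 0$ from that index on. Otherwise~\eqref{eq:descent} gives, for large $k$,
\[
\norm{\bm g^k}\le2CL_0\frac{r_k-r_{k+1}}{r_k^\theta}\le2CL_0\int_{r_{k+1}}^{r_k}\frac{ds}{s^\theta}.
\]
As $\theta<1$, in both cases $\sum_k\norm{\bm g^k}<\infty$. By~\eqref{eq:step}, $\norm{\x^{k+1}-\x^k}\le\norm{\bm g^k}/\delta$, so $\x^k$ converges to some $\x^*$.

\emph{The limit is fixed and stationary.} Let $\bm U^*$ be a cluster point of $\bm U^k$. It is adapted to $\x^*$, because~\eqref{eq:adapted} passes to the limit, and $\nabla_{\x}\F(\x^*,\bm U^*)=\lim\bm g^k=\bm 0$. So $\x^*$ is fixed by~\eqref{eq:step}, and by Lemma~\ref{lem:maj} the gradient $\nabla\J(\x^*)$ vanishes if it exists. In any case~\eqref{eq:maj} gives $\J(\x^*-s\bm v)\le\J(\x^*)+O(s^2)$, and choosing $\x=\x^*-s\bm v$ verifies~\eqref{eq:clarke}. This proves item~1.

\subsection{Convergence Rate}
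Let $\x^*$ be as in item~2 and put $\lambda=\lambda_{\min}(\bm H)$, so that $\mu=1-\lambda/L(\x^*)$. By Lemma~\ref{lem:maj}, $\bm g=\nabla\J(\x)$ near $\x^*$; in particular every update leaves $\x^*$ in place. For $\x=\x^*+\bm e$ with $\bm e\ne\bm 0$ tending to zero, Taylor's formula gives
\begin{equation}\label{eq:taylor}
\bm g=\bm H\bm e+o(\norm{\bm e}),\quad\J(\x)-\J^*=\big(\tfrac12+o(1)\big)\norm{\bm e}_{\bm H}^2.
\end{equation}
Insert these expansions in~\eqref{eq:maj}, for all $\bm h$ with $\norm{\bm h}=\norm{\bm e}$. The result is $\bm h^\T\bm H\bm h\le\bm h^\T(\bm M-\delta\bm I)\bm h+o(\norm{\bm h}^2)$, uniformly in $\bm h$ and in the frame. Hence, for small $\bm e$,
\begin{equation*}
\bm H\preceq\bm M\preceq L(\x)\bm I\preceq\frac{L(\x)}{\lambda}\bm H.
\end{equation*}
Inverting this chain shows that the symmetric matrix $\bm E=\bm I-\bm H^{1/2}\bm M^{-1}\bm H^{1/2}$ has its eigenvalues in $[0,1-\lambda/L(\x)]$. Since $L$ is continuous, $0\le\mu<1$ and $\norm{\bm E}\le\mu+o(1)$. By~\eqref{eq:step} and~\eqref{eq:taylor}, $\bm H^{1/2}(\x^+-\x^*)=\bm E\bm H^{1/2}\bm e+o(\norm{\bm e})$, so
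\[
\norm{\x^+-\x^*}_{\bm H}\le(\mu+o(1))\,\norm{\x-\x^*}_{\bm H}.
\]
On a small $\bm H$-ball around $\x^*$, every update therefore shrinks the distance to $\x^*$ by a fixed factor less than one. Iterates that enter this ball converge to $\x^*$ and satisfy~\eqref{eq:ratex}. Squaring~\eqref{eq:ratex} and using~\eqref{eq:taylor} gives~\eqref{eq:rateJ}. \qed

\end{document}
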